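# The Price of Discarding Unchosen Contexts in High-Dimensional Sparse Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling draws a parameter, plays the arm that is greedy for it, and keeps only the context and reward of that arm. Its variational approximations and the greedy and forced-sampling Lasso bandits use the data in the same way. We determine the best regret attainable by any algorithm of this kind in high-dimensional sparse linear contextual bandits, with no diversity assumption on the contexts. Up to factors polynomial in the sparsity, the number of arms and $\log d$, it is $\sqrt T$ for two arms and $T^{4/7}$ for three or more. Hence no prior, likelihood or posterior approximation gives Thompson sampling the minimax rate $\sqrt T$. We also find the value of the discarded information. If all contexts may be viewed in $m$ rounds, the optimal regret for three or more arms is $\sqrt T+\min\{T^{4/7},(T^2/m)^{1/3}\}$. The upper bounds are attained by a new posterior sampling algorithm, which reweights the posterior by ranks and adds up several posterior draws.

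## 1 Introduction

In a sparse linear contextual bandit, each of $K$ arms presents a context in $\mathbb R^d$, and the mean reward depends on only $s$ coordinates. When $d$ exceeds the horizon $T$, one seeks regret bounds that are polylogarithmic in $d$.

Chakraborty, Roy and Tewari (2023) gave such a bound for Thompson sampling (TS) with a sparsity-inducing prior. Without a margin condition their rate is $\sqrt T$. Their proof assumes that the contexts are anti-concentrated, so that the parameter can be estimated whichever arms are played. They close by asking for an analysis that avoids estimation and allows degenerate contexts. They also observe that the contexts of unchosen arms carry no rewards, and their algorithm discards them.

We show that this question and this observation are linked. Unchosen contexts do not enter the reward likelihood, but they show which hypotheses are worth testing. Without anti-concentration, discarding them costs a power of $T$. We prove this for all *query policies*, which commit to a vector, play the arm that maximizes the resulting linear score, and record only that arm. Our contributions are as follows.

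1. For $K\ge3$ and large $d$, every query policy has worst-case regret $\Omega(s^{3/7}T^{4/7})$ when $2\le s\le T^{1/8}$. This holds with unlimited computation and unlimited forced sampling. For $K\ge5$ it holds whenever $d\ge T$.
2. We construct a query policy with regret $O(K^{5/7}(s\log(dT))^{3/7}T^{4/7})$ for arbitrary bounded contexts. The best earlier rate that we know of in this class and generality is $T^{2/3}$.
3. For $K=2$, a version of the same policy has regret $\sqrt{sT}$ up to logarithms.
4. We determine how the regret improves when all contexts may be viewed in $m$ rounds. The first $T^{2/7}$ views do not change the rate. About $\sqrt T$ views are necessary and sufficient to restore the rate $\sqrt T$.

Section 2 defines the problem. Section 3 states the results, outlines the proofs and discusses earlier work. Section 4 concerns computation and Section 5 concludes. Complete proofs are in the appendices.

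**Notation:** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$, and $e_j$ is the $j$th coordinate vector. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. KL and TV denote Kullback–Leibler divergence and total variation distance. We read $1/0$ as $\infty$.

## 2 Problem Formulation

In round $t\in[T]$ the environment produces a *menu* $(x_1(t),\dots,x_K(t))$ of contexts in $\mathbb R^d$. The learner plays an arm $a_t$ and receives
$$r(t)=x_{a_t}(t)^\top\beta^*+\epsilon(t).$$
The regret is
$$R(T)=\sum_{t=1}^T\Big\{\max_a x_a(t)^\top\beta^*-x_{a_t}(t)^\top\beta^*\Big\}.$$
Throughout, $K,T\ge2$ and $2\le s\le d$.

### 2.1 Assumptions

**Assumption 2.1.**

(a) The menus are i.i.d. from an unknown law, and $\|x_a(t)\|_\infty\le1$. Contexts within a menu may be dependent.

(b) $\|\beta^*\|_0\le s$ and $\|\beta^*\|_1\le1$.

(c) Each $\epsilon(t)$ is independent of everything that precedes it, and $\mathbb Ee^{\lambda\epsilon(t)}\le e^{\lambda^2/2}$ for all $\lambda$.

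We call any such environment an *instance*. There is no eigenvalue, anti-concentration or margin condition, and $\beta^*$ need not be identifiable.

### 2.2 Query Policies and Prior

**Definition 2.1.** Before each menu is drawn, the learner uses its record and private randomness to make one of two *decisions*.

- **Query.** It names a vector $\theta\in\mathbb R^d$ and an ordering of the arms. The first maximizer of $x_a(t)^\top\theta$ in that ordering is played. The learner records $(a_t,x_{a_t}(t),r(t))$.
- **Open round.** It sees and records the whole menu, plays any arm, and records the reward.

Let $\mathcal Q_m$ be the class of policies whose expected number of open rounds is at most $m$ on every instance. The members of $\mathcal Q_0$ are the *query policies*. Define
$$\mathfrak R_m=\inf_{\text{policies in }\mathcal Q_m}\ \sup_{\text{instances}}\ \mathbb E R(T).$$

The query $\theta=0$ plays any prescribed arm, so forced sampling is allowed. The class $\mathcal Q_0$ contains TS with any sequence of priors, any reward likelihood or temperature, and any MCMC or variational approximation. In particular it contains both algorithms of Chakraborty et al. (2023). It also contains the Lasso bandits of Oh et al. (2021), Ariu et al. (2022) and Lee et al. (2025). It does not contain methods that use the current menu beyond one linear maximization, such as upper confidence bounds or inverse gap weighting.

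Our algorithm uses a complexity prior $\Pi$ in the style of Castillo et al. (2015). Draw a size $i\in[d]$ with probability proportional to $d^{-i}$. Then draw a uniform support of that size, and a uniform point of the unit $\ell_1$ ball on that support. For every admissible $\beta^*$,
$$\Pi\{\|\beta-\beta^*\|_1\le1/T\}\ge e^{-L},\qquad L:=s\log(2d^2T).\tag{1}$$
Indeed, a fixed support of size $s$ containing that of $\beta^*$ has probability at least $d^{-2s}$. Shrinking its ball toward $\beta^*$ by the factor $1/(2T)$ gives a set of relative volume $(2T)^{-s}$ within distance $1/T$ of $\beta^*$.

## 3 Main Results

### 3.1 Lower bound

**Theorem 1.** *Suppose that $K\ge5$ and $d\ge T$, or that $K\ge3$ and $d\ge T^2$. Then for every $m\ge0$,*
$$\mathfrak R_m\gtrsim\sqrt T+\min\big\{T^{4/7},(T^2/m)^{1/3}\big\}.$$
*If also $s\le T^{1/8}$, then $\mathfrak R_0\gtrsim s^{3/7}T^{4/7}$. The bound $\mathfrak R_m\gtrsim\sqrt T$ holds for all $K$ and $d$.*

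The hard instances have standard Gaussian noise, and the context of each arm is centered and $1$-sub-Gaussian. They therefore meet every assumption of Chakraborty et al. (2023), with margin exponent $\omega=0$, except anti-concentration. That assumption cannot be dropped from their $\sqrt T$ bound, whatever prior or approximation is used.

### 3.2 Algorithm and regret bound

The algorithm maintains a tempered posterior $w_t$, adjusted by a bonus $F_t$.

**Algorithm 1 (Calibrated posterior sampling).** The inputs are a probability $\gamma$ and an integer $k\ge1$. Set $w_1=\Pi$. For $t=1,\dots,T$:

1. With probability $\gamma$, make a *forced pull* of a uniformly random arm.
2. Otherwise, let $\hat\beta_t$ be the mean of $w_t$. Independently draw $\theta^1,\dots,\theta^k\sim w_t$ and uniform signs $\chi_1,\dots,\chi_k$. Query
$$\hat\beta_t+\sum_{l=1}^k\chi_l(\theta^l-\hat\beta_t),$$
breaking ties by the smallest index.
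3. Update
$$w_{t+1}(d\beta)\propto\exp\Big\{-\tfrac14\big(r(t)-x_{a_t}(t)^\top\beta\big)^2+F_t(\beta)\Big\}\,w_t(d\beta).$$

We use one of two bonuses.

*Rank bonus.* Let $Q_t(\beta,x)=w_t\{\theta:x^\top\theta\ge x^\top\beta\}$. Given a positive decreasing function $f$ and a number $M\ge\int_0^1f$, set
$$F_t(\beta)=\frac{L}{\gamma TM}\,f\big(Q_t(\beta,x_{a_t}(t))\big)$$
after a forced pull, and $F_t=0$ otherwise. This bonus uses only the chosen context.

*Menu bonus.* Make each round open independently with probability $m'/T$, still choosing the arm by steps 1 and 2. Let $P_t(a)$ be the probability of playing $a$ given the past and the current menu. Let $b_t(\beta)$ be the smallest maximizer of $x_a(t)^\top\beta$. Set
$$F_t(\beta)=\frac{\gamma}{4K\,P_t(b_t(\beta))}$$
in open rounds, and $F_t=0$ otherwise.

**Theorem 2.** *Under Assumption 2.1, Algorithm 1 has the following guarantees.*

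*(a) Use the rank bonus with $\gamma=K^{5/7}(L/T)^{3/7}$, $k=\lceil\gamma^2T/(KL)\rceil$, $f(u)=1/(\gamma+ku^2)$ and $M=2/\sqrt{k\gamma}$. The policy is in $\mathcal Q_0$, and*
$$\mathbb ER(T)\lesssim K^{5/7}L^{3/7}T^{4/7}.$$

*(b) For $K=2$, use the rank bonus with $\gamma=\sqrt{L/T}$, $k=1$, $f(u)=1/(\gamma+u)$ and $M=\log(1+1/\gamma)$. The policy is in $\mathcal Q_0$, and*
$$\mathbb ER(T)\lesssim\sqrt{LT\log T}.$$

*(c) For $m>0$, use the menu bonus with $m'=\min\{m,\sqrt{LT/K}\}$, $\gamma=(KL^2/(m'T))^{1/3}$ and $k=1$. The policy is in $\mathcal Q_m$, and*
$$\mathbb ER(T)\lesssim\sqrt{KLT}+(KL^2T^2/m)^{1/3}.$$

*These bounds remain valid when each menu is chosen adversarially from the past.*

If a prescribed $\gamma$ exceeds $1/2$, the corresponding bound holds for any query policy, since $R(T)\le2T$. We use an arbitrary one in that case.

**Discussion of the results.** In the range of dimensions in Theorem 1, the two theorems give the following rates, up to factors polynomial in $s$, $K$ and $\log d$.

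| Open rounds | $K=2$ | $K\ge3$ |
|---|---|---|
| $m\le T^{2/7}$ | $\sqrt T$ | $T^{4/7}$ |
| $T^{2/7}\le m\le\sqrt T$ | $\sqrt T$ | $(T^2/m)^{1/3}$ |
| $m\ge\sqrt T$ | $\sqrt T$ | $\sqrt T$ |

For $K\ge3$, $m=0$ and $s\le T^{1/8}$, the power $s^{3/7}$ is also sharp.

The change at three arms is geometric. A third context can be the midpoint of two others in every coordinate but one. Linear queries then almost never select it. Forced pulls do select it, but they do not show what it was competing against.

**Sketch of the proof of Theorem 1.** A fraction of order $q$ of the menus contain a central arm that is better than the others by order $\Delta$, because of one unknown coordinate. Missing this arm costs $q\Delta T$. We arrange that the contexts returned by queries reveal almost nothing about the coordinate. Rewards reveal $O(q^2+q\Delta^2)$ nats per unit of regret, and an open round reveals $O(q)$ nats. For $m=0$ these constraints balance at $q\asymp T^{-2/7}$ and $\Delta\asymp T^{-1/7}$.

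**Sketch of the proof of Theorem 2.** There are three parts, which we describe for case (a).

(i) A rank is stochastically at least uniform under the posterior, so the bonus has small posterior mean. A potential argument then bounds both the prediction error and the total bonus earned near $\beta^*$. Thus the truth is rarely far in the upper tail of the posterior.

(ii) Suppose the posterior mean underestimates the optimal reward by $G$, and one draw is optimistic for the best arm with probability $Q$. Forced pulls yield information of order $\gamma G^2$. The sum of $k$ draws yields at least order $kQ^2G^2$ when $kQ\le1$, even if it selects a different arm.

(iii) Summing gives regret of order $\gamma T+\sqrt{kT}+\sqrt T(k\gamma)^{-1/4}$, with $K$ and $L$ suppressed. The choice $\gamma=T^{-3/7}$, $k=T^{1/7}$ balances the three terms.

### 3.3 Comparison with existing literature

Oh et al. (2021), Ariu et al. (2022) and Chakraborty et al. (2023) analyze query policies under diversity conditions. Lee et al. (2025) weaken these to compatibility on the optimal arm together with a margin condition. Without such conditions, uniform exploration gives regret $T^{2/3}$; see Li (2013) for a version of TS on finite classes. Theorem 2 improves this exponent.

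With full access to the menus, the rate $\sqrt T$ is attained by inverse gap weighting (Foster and Rakhlin, 2020) and by Feel-Good TS (Zhang, 2022). The latter rewards each parameter for its best predicted value on every past menu. Theorem 2(c) needs only about $\sqrt T$ menus, and Theorem 1 shows that this is optimal.

Zhang (2022) and Hamidi and Bayati (2020) prove lower bounds for TS with particular priors. Theorem 1 is information-theoretic and covers every rule for choosing the query. The $T^{2/3}$ lower bound of Hao et al. (2020) relies on a very large action set, whereas ours uses three or five distinct arms.

The closest model is that of Hanna et al. (2022, 2023), where the learner also acts through a parameter vector. They treat known context laws, laws estimated from complete menus, and compressed chosen contexts, with regret polynomial in $d$. Gopalan (2026) attains minimax regret on a fixed action set with one linear maximization per round, and asks about changing action sets. Our theorems answer the sparse, few-armed version of that question.

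Several of our tools are borrowed. The potential argument and inequality (3) below follow Zhang (2022), and (3) is closely related to the information ratio of Russo and Van Roy (2016). The probability of optimism is central to Abeille and Lazaric (2017). Applying a decreasing integrable function to a rank is the calibration of $p$-values described by Vovk and Wang (2021). The menu bonus resembles the confidence term of Exp4.P (Beygelzimer et al., 2011). Our lower bound limits the regret spent under a reference instance, in the spirit of Foster et al. (2023). To our knowledge, the hard instances, the use of rank bonuses with summed draws, and the resulting rates are new.

## 4 Computation

Algorithm 1 needs samples from $w_t$, the mean of $w_t$, and certain posterior probabilities. For the rank bonus these probabilities are values of the distribution function of a single linear projection. Our analysis assumes that all of these are exact. We make no claim of polynomial running time and report no experiments. Theorem 1 places no restriction on computation.

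## 5 Conclusion

Without context diversity, the best rate available to algorithms that commit to a parameter and discard unchosen contexts is $T^{4/7}$, once there are three arms. Viewing about $\sqrt T$ complete menus removes the loss.

We have not determined the optimal dependence on $K$ and $\log d$. The rates for $d<T$, and for $K\in\{3,4\}$ with $d<T^2$, also remain open. Our lower bound uses dependent arms and open rounds declared in advance, and either change to the model may give a different answer.

## References

Abeille, M. and Lazaric, A. (2017). Linear Thompson sampling revisited. *AISTATS*.

Ariu, K., Abe, K. and Proutière, A. (2022). Thresholded Lasso bandit. *ICML*.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Annals of Statistics*, 43.

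Chakraborty, S., Roy, S. and Tewari, A. (2023). Thompson sampling for high-dimensional sparse linear contextual bandits. *ICML*. arXiv:2211.05964.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51.

Foster, D., Golowich, N. and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.

Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Gopalan, A. (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

Hamidi, N. and Bayati, M. (2020). On worst-case regret of linear Thompson sampling. arXiv:2006.06790.

Hanna, O., Yang, L. and Fragouli, C. (2022). Learning in distributed contextual linear bandits without sharing the context. arXiv:2206.04180.

Hanna, O., Yang, L. and Fragouli, C. (2023). Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*.

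Hao, B., Lattimore, T. and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.

Lee, H., Hwang, T. and Oh, M. (2025). Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Li, L. (2013). Generalized Thompson sampling for contextual bandits. arXiv:1310.7163.

Oh, M., Iyengar, G. and Zeevi, A. (2021). Sparsity-agnostic Lasso bandit. *ICML*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*, 17.

Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. *Annals of Statistics*, 49.

Zhang, T. (2022). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4.

## Appendix A: Proof of Theorem 2

We may assume $\gamma\le1/2$. Let $\Pi^\circ$ be $\Pi$ conditioned on $\|\beta-\beta^*\|_1\le1/T$. For the analysis only, draw $\beta^\circ\sim\Pi^\circ$ independently of the whole interaction. With $P_t$ as in Section 3.2, define
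$$V_t=\sum_aP_t(a)\int\big(x_a(t)^\top(\beta-\beta^*)\big)^2\,w_t(d\beta).$$
We never use independence of the menus across rounds. We need only that the learner's fresh randomness is independent of the current menu, given the past.

### A.1 Proof of part (i)

**Lemma A.1.** *Suppose $0\le F_t\le1$ and $\sum_t\mathbb E\int F_t\,dw_t\le L$. Then*
$$\sum_t\mathbb EV_t\le44L,\qquad\sum_t\mathbb EF_t(\beta^\circ)\le4L.\tag{2}$$

*Proof.* Put $D_t(\beta)=x_{a_t}(t)^\top(\beta-\beta^*)$, which lies in $[-2,2]$ on the support of $\Pi$. Let
$$N_t=\int\exp\Big\{\sum_{\tau\le t}\big(F_\tau-\tfrac14D_\tau^2+\tfrac12\epsilon(\tau)D_\tau\big)\Big\}\,d\Pi,\qquad N_0=1.$$
The integrand divided by $N_t$ is the density of $w_{t+1}$ with respect to $\Pi$.

Condition on everything preceding $\epsilon(t)$. This determines $F_t$ and $D_t$. By sub-Gaussianity, the conditional mean of $N_t/N_{t-1}$ is at most
$$\int e^{F_t-D_t^2/8}\,dw_t\le\int\big(e^{-D_t^2/8}+e^{F_t}-1\big)\,dw_t\le1-\frac1{11}\int D_t^2\,dw_t+2\int F_t\,dw_t.$$
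Using $\log z\le z-1$ and summing gives
$$\mathbb E\log N_T\le-\frac1{11}\sum_t\mathbb EV_t+2L.$$
On the other hand, (1) and Jensen's inequality under $\Pi^\circ$ give
$$\mathbb E\log N_T\ge-L+\sum_t\mathbb EF_t(\beta^\circ)-\frac1{4T}.$$
Since $L\ge1$, the two displays imply (2). ∎

### A.2 Proof of part (ii)

Condition on the past, the current menu and $\beta^\circ$, and drop the index $t$. Write $J(\theta)=\max_ax_a^\top\theta$, and set
$$b^\circ=b(\beta^\circ),\qquad y=x_{b^\circ},\qquad Q=Q(\beta^\circ,y),\qquad G=\big(J(\beta^\circ)-J(\hat\beta)-1/T\big)_+.$$

**Lemma A.2.**

*(a) The conditional expected regret of the round is at most $G+2/T+2\gamma+\sqrt{2KkV}+\sqrt V$.*

*(b) $P(b^\circ)G^2\le V$. In particular, $\gamma G^2\le KV$.*

*(c) $\min(kQ,1)^2G^2\le128KkV$.*

*(d) If $K=2$ and $k=1$, then $QG^2\le16V$.*

*Proof.* Let $\sigma_a^2$ be the variance of $x_a^\top\theta$ under $w$. Then
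$$V=\sum_aP(a)\big\{\sigma_a^2+(x_a^\top(\hat\beta-\beta^*))^2\big\}.$$
Let $Z=\sum_l\chi_l(\theta^l-\hat\beta)$, and let $\tilde a$ be the arm selected by $\hat\beta+Z$. We have $\mathbb P(\tilde a=a)\le2P(a)$ and $\mathbb E(x_a^\top Z)^2=k\sigma_a^2$. Two applications of Cauchy–Schwarz give
$$\mathbb E|x_{\tilde a}^\top Z|\le\sum_a\sqrt{2P(a)k\sigma_a^2}\le\sqrt{2KkV}.\tag{3}$$

(a) The expected regret equals
$$\big[J(\beta^*)-J(\hat\beta)\big]+\Big[J(\hat\beta)-\sum_aP(a)x_a^\top\hat\beta\Big]+\sum_aP(a)x_a^\top(\hat\beta-\beta^*).$$
The first term is at most $G+2/T$, and the last is at most $\sqrt V$. Forced pulls contribute at most $2\gamma$ to the middle term. By convexity,
$$J(\hat\beta)\le\mathbb EJ(\hat\beta+Z)=\mathbb Ex_{\tilde a}^\top\hat\beta+\mathbb Ex_{\tilde a}^\top Z,$$
so (3) bounds the rest of the middle term.

For the other claims we may assume $G>0$.

(b) We have $G\le y^\top(\beta^\circ-\hat\beta)-1/T\le y^\top(\beta^*-\hat\beta)$. Also $P(b^\circ)\ge\gamma/K$.

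(c) Let $g=J(\hat\beta)-y^\top\hat\beta$. Then
$$x_{\tilde a}^\top Z=J(\hat\beta+Z)-x_{\tilde a}^\top\hat\beta\ge y^\top Z-g.$$
Each draw satisfies $y^\top(\theta^l-\hat\beta)\ge g+G$ with probability at least $Q$. Some draw does so with probability at least $1-(1-Q)^k\ge\min(kQ,1)/2$. Given the draws, with probability at least $1/4$ the first such draw has sign $+1$ and the other terms of $y^\top Z$ have nonnegative sum. Hence $\mathbb E|x_{\tilde a}^\top Z|\ge G\min(kQ,1)/8$. Now apply (3).

(d) When $k=1$ and $\chi_1=1$, the query is a draw from $w$. So for $k=1$ and any $K$,
$$P(a)\ge\tfrac14\,w\{b(\theta)=a\}.\tag{4}$$
If $w\{b(\theta)=b^\circ\}\ge Q/2$, then (b) gives $QG^2\le8V$.

Otherwise let $a$ be the other arm, so that $P(a)\ge1/8$. On a set of $w$-measure at least $Q/2$, both $b(\theta)=a$ and $y^\top\theta\ge y^\top\beta^\circ$ hold. On this set,
$$x_a^\top\theta\ge y^\top\theta\ge J(\beta^\circ)\ge x_a^\top\hat\beta+G.$$
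Thus $\sigma_a^2\ge QG^2/2$, and $V\ge QG^2/16$. ∎

### A.3 Proof of part (iii)

Restore the index $t$ to $G$, $Q$ and $b^\circ$. Whenever Lemma A.1 applies, Lemma A.2(a) and Cauchy–Schwarz give
$$\mathbb ER(T)\lesssim\gamma T+\sqrt{KkLT}+\sum_t\mathbb EG_t.\tag{5}$$

**Rank bonus.** For fixed $x$, we have $w_t\{\beta:Q_t(\beta,x)\le u\}\le u$ for every $u\in[0,1]$. Since $f$ is decreasing, $\int f(Q_t(\beta,x))\,w_t(d\beta)\le M$. Forced pulls have probability $\gamma$, so $\sum_t\mathbb E\int F_t\,dw_t\le L$.

In both cases $f\le1/\gamma$. Lemma A.1 therefore applies provided that
$$\gamma^2TM\ge L.\tag{6}$$
The arm $b_t^\circ$ is forced with probability $\gamma/K$. Hence $\mathbb EF_t(\beta^\circ)\ge\frac{L}{KTM}\,\mathbb Ef(Q_t)$, and (2) gives
$$\sum_t\mathbb Ef(Q_t)\le4KTM.\tag{7}$$

*Case (a).* Since $\gamma\le1/2$, we have $L\le T$, and so $\gamma^2T/(KL)=K^{3/7}(T/L)^{1/7}\ge1$. Thus $k\le2\gamma^2T/(KL)\le\gamma^2T/L$. It follows that $\gamma^2TM\ge2L\sqrt{k/\gamma}\ge L$, which is (6).

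Lemma A.2(b) and (c) give
$$\big\{\gamma+\min(kQ_t,1)^2/k\big\}G_t^2\le129KV_t.$$
Considering $kQ_t\le1$ and $kQ_t>1$ separately, we get $G_t^2\le129KV_t\{k+f(Q_t)\}$. By Cauchy–Schwarz, (2) and (7),
$$\sum_t\mathbb EG_t\lesssim\sqrt{KkLT+K^2LTM}.$$
The upper bound on $k$ gives $KkLT\le2\gamma^2T^2$. Since $k\gamma\ge\gamma^3T/(KL)$, we also have
$$K^2LTM\le2K^{5/2}L^{3/2}T^{1/2}\gamma^{-3/2}=2\gamma^2T^2.$$
So (5) is $O(\gamma T)$, as claimed.

*Case (b).* Here $\gamma^2T=L$ and $M\ge1$, so (6) holds. Lemma A.2(b) and (d) give $G_t^2\le18V_tf(Q_t)$. By (2) and (7), $\sum_t\mathbb EG_t\lesssim\sqrt{LTM}$. Since $M\lesssim\log T$, the claim follows from (5).

**Menu bonus.** In case (c), the choice of $m'$ gives $\gamma T\ge\sqrt{KLT}$ and $m'\gamma\le L$. The first inequality implies $KL\le T$, so $m'/T\le1$.

Since $P_t(a)\ge\gamma/K$, we have $F_t\le1/4$. By (4), $\int F_t\,dw_t\le\gamma$ in an open round. The total expected posterior mean of the bonuses is thus at most $m'\gamma\le L$, and Lemma A.1 applies. It gives
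$$\sum_t\mathbb E\frac1{P_t(b_t^\circ)}\le\frac{16KLT}{m'\gamma}.$$
By Lemma A.2(b) and Cauchy–Schwarz,
$$\sum_t\mathbb EG_t\lesssim\sqrt{\frac{KL^2T}{m'\gamma}}=\gamma T.$$
Finally, $\gamma T=\max\{\sqrt{KLT},(KL^2T^2/m)^{1/3}\}$. Together with (5), this completes the proof. ∎

## Appendix B: Proof of Theorem 1

### B.1 The instances

Let $\ell\in\{1,3\}$ with $K\ge\ell+2$. Index the coordinates by $0,1,\dots,n$, and put $n_\ell=\sqrt n$ if $\ell=1$ and $n_\ell=n$ if $\ell=3$. Fix $q\in(0,1/12]$ and $\Delta\in(0,1/4]$. Let $\nu$ be the law on $\{-1,0,1\}$ with $\nu(1)=\nu(-1)=q$.

To generate a menu, independently draw a fair coin, $u\sim\mathrm{Unif}[1/4,1/2]$, $\zeta\sim\nu$, and $\xi^1,\dots,\xi^\ell\sim\nu^{\otimes n}$. These determine a type and two scales $(g,h)$.

| Type | Event | Probability | $(g,h)$ |
|---|---|---|---|
| A | tails, $\zeta=1$ | $q/2$ | $(\Delta u,\Delta)$ |
| B | tails, $\zeta\ne1$ | $(1-q)/2$ | $(u,\Delta)$ |
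| C | heads | $1/2$ | $(qu,q)$ |

The contexts, written in $\mathbb R\times\mathbb R^n$, are
$$\text{safe: }(g,0),\qquad\text{decoy }i\in[\ell]:\ \big(-g/\ell,\,(\ell+1)h\xi^i\big),\qquad\text{center: }\big(0,\,h(\xi^1+\dots+\xi^\ell)\big).$$
The safe context and the decoys occupy arms $1,\dots,\ell+1$ in an independent uniformly random order. Every remaining arm is a copy of the center. Call this menu law $\mathcal P_0$. Under $\mathcal P_0$, the center is the average of the other $\ell+1$ contexts.

For $j\in[n]$, define $\bar{\mathcal P}_j$ by one change: on tails, replace $\xi^1_j$ by $\zeta$ in the center only. We always couple the two menus through the same random variables. The instances, all with standard Gaussian noise, are
$$\text{instance }0:\ \big(\mathcal P_0,\ \beta^*=e_0/2\big),\qquad\text{instance }j:\ \big(\tfrac12\mathcal P_0+\tfrac12\bar{\mathcal P}_j,\ \beta^*=(e_0+e_j)/2\big).$$

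Type A contains the opportunity that the learner misses. Type B makes the marginal law of the center independent of $j$. Type C charges the learner for exploring type A.

All entries lie in $[-1,1]$. Given the coin, the center has independent symmetric coordinates. For any other arm, coordinate $0$ has mean zero. Its remaining coordinates are independent and symmetric given the type, $u$ and the order of the arms. Hoeffding's lemma therefore gives $\mathbb Ee^{v^\top x_a}\le e^{\|v\|_2^2/2}$ for every arm and every $v$.

### B.2 Information and regret in one round

Let $E_j$ be the event $\xi^1_j=\dots=\xi^\ell_j=0$. Then $\mathbb P(E_j^c)\le6q\le1/2$.

Fix a query with vector $\theta$. Let $O$ be the event that it plays an arm other than the safe one on the $\mathcal P_0$ menu. Define
$$W=q\,\mathbf 1_{\mathrm C\cap O}+\mathbf 1_{\mathrm B\cap O},\qquad c=\mathbb EW,\qquad\delta_j=\mathbb E\big[W\mathbf 1_{E_j^c}\big].$$
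If $\theta_j=0$, put $\alpha_j=0$. Otherwise, let $\alpha_j$ be the probability that $\xi^1_j\ne\zeta$ and the center maximizes the score on at least one of the two coupled menus. For an open round, put $c=\delta_j=0$ and $\alpha_j=3q$.

For a given decision, let $\mathrm{kl}_j$ be the KL divergence of the round's record under instance $0$ relative to instance $j$. Let $\mathrm{reg}_j$ be the round's expected regret under instance $j$.

**Lemma B.1.** *Every decision satisfies*
$$\mathrm{kl}_j\le\alpha_j+2(q+\Delta^2)\delta_j,\tag{8}$$
$$32\,\mathrm{reg}_j\ge c+q\Delta-\alpha_j-2\delta_j.\tag{9}$$

*Proof.* For probability densities $p$ and $p'$,
$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+p'}2\Big)\le\int p\,\frac{p-p'}{p+p'}\le\mathrm{TV}(p,p').\tag{10}$$
By the chain rule, $\mathrm{kl}_j$ is the divergence of the recorded arm and contexts, plus the reward term $\frac18\mathbb E_{\mathcal P_0}x_{a,j}^2$. Here $x_{a,j}$ is coordinate $j$ of the played context.

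*Open rounds.* The coupled menus differ with probability at most $2q$, and the reward term is at most $6q/8$. With (10), this proves (8). The right side of (9) is negative.

*Contexts returned by a query.* We claim that the laws of $(a,x_a)$ under $\mathcal P_0$ and $\bar{\mathcal P}_j$ are within $\alpha_j$ in total variation. There are three cases.

- If $\theta_j\ne0$, the coupled observations agree outside the event defining $\alpha_j$.
- If $\theta_j=0$ and $\theta_0\ne0$, the center's score is the average of the other $\ell+1$ scores on both menus. Since $u$ has a density, the safe arm and the first decoy almost surely have different scores. So the center is not played, and the observations agree.
- If $\theta_j=\theta_0=0$, condition on the coin, the order of the arms, and all $\xi^i_l$ with $l\ne j$. These determine the played arm, which is the same on both menus. If it is not the center, the observations agree. If it is the center, they have the same conditional law, because $\zeta$ and $\xi^1_j$ do and $g$ is not observed.

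By (10), the contexts contribute at most $\alpha_j$ to $\mathrm{kl}_j$.

*Rewards returned by a query.* Under $\mathcal P_0$, a type A menu is a positive multiple of the type C menu with the same $u$, $\xi^i$ and order. A query plays the same arm on both. Hence
$$\mathbb P(\mathrm A\cap O)=q\,\mathbb P(\mathrm C\cap O),\qquad\mathbb P(\mathrm A\cap O\cap E_j^c)=q\,\mathbb P(\mathrm C\cap O\cap E_j^c).\tag{11}$$
Under $\mathcal P_0$ we also have $|x_{a,j}|\le4h\,\mathbf 1_{O\cap E_j^c}$. By (11), the reward term is at most
$$2\,\mathbb E\big[h^2\mathbf 1_{O\cap E_j^c}\big]\le2(q+\Delta^2)\delta_j.$$
This proves (8).

*Regret of a query.* First consider the component $\mathcal P_0$ of instance $j$, which has weight $1/2$. On $E_j$, the safe arm has mean $g/2$ and every other arm has mean at most zero. The regret on $E_j$ is thus at least $W/8$. This component contributes at least $(c-\delta_j)/16$.

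In the component $\bar{\mathcal P}_j$, consider the event $\mathrm A\cap E_j$, which has probability at least $q/4$. There the center has mean $\Delta/2$, while the safe arm and the decoys have mean at most $\Delta/4$. If $\theta_j\ne0$, the probability that this event occurs and the center is played is at most $\alpha_j$. If $\theta_j=0$, both coupled menus yield the same arm, so that probability is at most $\mathbb P(\mathrm A\cap O)\le c$ by (11). Therefore
$$\mathrm{reg}_j\ge\frac{c-\delta_j}{16}+\frac\Delta8\Big(\frac q4-c-\alpha_j\Big).$$
Since $\Delta\le1/4$, this implies (9). ∎

**Lemma B.2.** *There is a universal constant $C_0$ such that every query satisfies*
$$\frac1n\sum_j\alpha_j\le\frac{C_0}{n_\ell},\qquad\frac1n\sum_j\delta_j\le12qc+\frac1n.$$

*Proof.* We use the theorem of Erdős (1945). If $|v_1|,\dots,|v_N|\ge v>0$, then $\sum_i\pm v_i$, with independent uniform signs, lies in any given open interval of length $2v$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. This quantity is at most $(N+1)^{-1/2}$.

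Relabel the coordinates so that $|\theta_1|\ge\dots\ge|\theta_n|$, and fix $j$ with $\theta_j\ne0$. Let $S_0,S_1,\dots,S_\ell$ be the scores of the safe arm and the decoys with coordinate $j$ omitted. The corresponding score of the center is their average $\bar S$.

Coordinate $j$ changes each score by at most $4h|\theta_j|$. If the center is a maximizer on either menu, then $\max_iS_i-\bar S\le8h|\theta_j|$. Since $\ell+1\le4$, this forces
$$|S_i-S_0|\le32h|\theta_j|\qquad\text{for all }i\in[\ell].\tag{12}$$

Condition on the coin, $u$, $\zeta$ and $\xi^1_j,\dots,\xi^\ell_j$. The $\ell$ events in (12) are then independent. The $i$th confines $\sum_{l\in[n]\setminus\{j\}}\theta_l\xi^i_l$ to a closed interval of length at most $32|\theta_j|$. Such an interval is covered by $17$ open intervals of length $2|\theta_j|$.

The number $N$ of nonzero entries among $\xi^i_1,\dots,\xi^i_{j-1}$ is $\mathrm{Bin}(j-1,2q)$, so $\mathbb E(N+1)^{-1}\le1/(2qj)$. Apply Erdős's theorem to the signs of these entries, and then Jensen's inequality. Each event in (12) has conditional probability at most $17(2qj)^{-1/2}$. Since $\mathbb P(\xi^1_j\ne\zeta)\le4q$,
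$$\alpha_j\lesssim q\min\{1,(qj)^{-\ell/2}\}.$$
The sum over $j$ is $O(\sqrt n)$ when $\ell=1$ and $O(1)$ when $\ell=3$. This proves the first claim.

For the second, let $\Phi=n^{-1}\sum_j\mathbf 1_{E_j^c}$. Its mean is at most $6q$ and its variance is at most $6q/n$. Using $0\le W\le1$ and $(z-a)_+\le z^2/(4a)$ for $a>0$,
$$\frac1n\sum_j\delta_j=\mathbb E[W\Phi]\le12qc+\mathbb E(\Phi-\mathbb E\Phi-6q)_+\le12qc+\frac1{4n}.\qquad∎$$

### B.3 From one round to the whole horizon

**Proposition B.3.** *There are universal constants $T_0,C_1\ge1$ with the following property. Let $T\ge T_0$, $m\le\sqrt T$ and $n_\ell\ge C_1T$. Set*
$$\mu=\max\{m,T^{2/7}\},\qquad q=10^{-4}/\mu,\qquad\Delta=\tfrac14(\mu^2/T)^{1/3}.$$
*Then every policy in $\mathcal Q_m$ satisfies*
$$\frac1n\sum_{j=1}^n\mathbb E_jR(T)\ge\frac{q\Delta T}{128}\asymp\min\big\{T^{4/7},(T^2/m)^{1/3}\big\},$$
*where the subscript $j$ refers to instance $j$.*

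*Proof.* Put $\rho=q\Delta T$, and choose $T_0$ so that $\rho\ge1$. Let $c_t,\alpha_{t,j},\delta_{t,j},\mathrm{reg}_{t,j}$ be the quantities attached to the decision in round $t$. Let $\tau$ be the first round at which
$$\sum_{t\le\tau}(c_t+q\Delta)\ge\rho.$$
Then $\tau\le T$ and $\sum_{t\le\tau}c_t\le\rho+1\le2\rho$. The event $\{t\le\tau\}$ is determined before round $t$. Define
$$U_j=\sum_{t\le\tau}\Big\{\alpha_{t,j}+2\big(q+\Delta^2+1/\rho\big)\delta_{t,j}\Big\}.$$

Apply Lemma B.2 to the queries, and use $\alpha_{t,j}=3q$ in the open rounds. This gives
$$\frac1n\sum_j\mathbb E_0U_j\le3mq+\frac{C_0T}{n_\ell}+2\Big(q+\Delta^2+\frac1\rho\Big)\Big(24q\rho+\frac Tn\Big).$$
Each of $mq$, $q^2\rho$, $q\Delta^2\rho$ and $q$ is at most $10^{-4}$. For $q^2\rho$ this uses $\mu\ge T^{2/7}$. Taking $C_1=40(C_0+4)$, we obtain
$$\frac1n\sum_j\mathbb E_0U_j\le147\cdot10^{-4}+\frac{C_0+4}{C_1}\le\frac1{20}.$$

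Consider the history through round $\tau$, including the learner's randomness. It determines $U_j$. By the chain rule and (8), the divergence of its law under instance $0$ relative to instance $j$ is at most $\mathbb E_0U_j$. The inequalities of Markov, Pinsker and Jensen now yield
$$\frac1n\sum_j\mathbb P_j(U_j\le1/4)\ge1-\frac15-\sqrt{\frac1{40}}\ge\frac12.$$

On the event $\{U_j\le1/4\}$, we have $\sum_{t\le\tau}\alpha_{t,j}\le\rho/4$ and $2\sum_{t\le\tau}\delta_{t,j}\le\rho/4$. On that event, (9) gives $\sum_{t\le\tau}\mathrm{reg}_{t,j}\ge\rho/64$. Finally, $\mathbb E_jR(T)=\mathbb E_j\sum_{t\le T}\mathrm{reg}_{t,j}$, and all these terms are nonnegative. The claim follows. ∎

### B.4 Completion of the proof

**The term $\sqrt T$.** In each round draw a uniform sign $\chi$. Give arm $1$ the context $\chi e_1$ and every other arm $-\chi e_1$. Let $\beta^*=\pm e_1/(2\sqrt T)$. Even with every round open, the two laws of the history have divergence $1/2$, so their total variation distance is at most $1/2$. In each round, the two probabilities of playing a suboptimal arm therefore sum to at least $1/2$. Each such play costs $1/\sqrt T$, so $\mathfrak R_m\ge\sqrt T/4$.

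This also proves the rest of Theorem 1 when $T$ is bounded by a universal constant. From now on $T$ is large. Take $\ell=3$ if $K\ge5$ and $d\ge T$, and $\ell=1$ otherwise.

**Dependence on $m$.** Put $n=d-1$ and $T'=\lfloor T/(2C_1)\rfloor$, so that $n_\ell\ge C_1T'$. If $m\le\sqrt{T'}$, apply Proposition B.3 to the first $T'$ rounds. If $m>\sqrt{T'}$, then $(T^2/m)^{1/3}\lesssim\sqrt T$, and the previous bound suffices.

**Dependence on $s$.** Let $m=0$ and $s\le T^{1/8}$. Choose an integer $S\asymp s$ with $1\le S\le s-1$ such that
$$T':=\lfloor T/(4C_1S)\rfloor\ge\max\{S^7,T_0\}.$$
This is possible for large $T$. Keep coordinate $0$, and form $S$ disjoint blocks of $n=\lfloor(d-1)/S\rfloor$ further coordinates. Then $n_\ell\ge C_1T'$. Take $q$ and $\Delta$ from Proposition B.3 with horizon $T'$.

Choose an index $j_b$ uniformly in each block $b$, independently, and set
$$\beta^*=\frac12\Big(e_0+\frac1S\sum_{b=1}^Se_{j_b}\Big).$$
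In each round select a uniform block $b$. Draw a menu of instance $j_b$ on coordinate $0$ and block $b$, multiply its entries in block $b$ by $S$, and set all other entries to zero. The mean rewards are those of instance $j_b$. The entries remain in $[-1,1]$, because $q\le\Delta$ and $4S\Delta=S(T')^{-1/7}\le1$. The sub-Gaussian bound of Section B.1 holds conditionally on $b$.

Fix $b$. By Chebyshev's inequality, it is selected at least $T'$ times with probability at least $1/2$. Condition on such a sequence of blocks, and on the indices in all other blocks. The learner's behavior in the first $T'$ rounds of block $b$ is then a query policy for the problem of Section B.1. Indeed, the other rounds can be simulated with private randomness, and a query $\theta$ acts on block $b$ as the query $(\theta_0,S\theta_{\text{block }b})$.

By Proposition B.3, these rounds contribute expected regret $\gtrsim(T')^{4/7}$, averaged over $j_b$. Summing over the blocks gives average regret $\gtrsim S(T')^{4/7}\asymp s^{3/7}T^{4/7}$. Some choice of the indices attains at least this average. ∎
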